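\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\B}{\mathcal{B}_{\delta}}

\begin{document}

\title{How Often Arithmetic Filters Fail\\ in Incremental Delaunay Triangulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An arithmetic filter evaluates a geometric predicate in rounded arithmetic and
calls exact arithmetic only when it cannot certify the sign. Its failure
probability has been studied for one test on independent points. An algorithm,
however, chooses its tests, and their arguments are not independent.
We analyze the tests performed by the randomized incremental (conflict graph)
construction of the Delaunay triangulation, in any fixed dimension
$\delta\geq2$, for the usual filter whose threshold scales with the arguments.

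Take $n$ independent points, given exactly, each with its own density whose
logarithm is $(1/\sigma)$-Lipschitz. With unit roundoff $u$, the expected number
of failures among tests of diameter at most $R$ is $O(u(1+R/\sigma)^{\delta})$
times the expected total number of tests, whatever the value of $n$.
For $n$ uniform points in the unit ball, coordinates and arithmetic of
$(1+1/\delta)\log_2n+g$ bits complete the construction without any failure with
probability $1-O(2^{-g})$. No algorithm can manage with substantially fewer
bits: the coordinates truncated to this length determine the triangulation only
with probability $O(2^{g}+1/n)$.
\end{abstract}

\section{Introduction}

Geometric algorithms are designed for exact real numbers, and they branch on the
signs of polynomials. An {\em arithmetic filter} computes such a polynomial in
floating point, together with a bound on the error. It accepts the sign if the
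computed value exceeds the bound in absolute value. Otherwise it {\em fails},
and exact arithmetic takes over \cite{fv,shewchuk,pion,bfw}. The price of
exactness is thus governed by the number of failures.

Devillers and Preparata \cite{dp98,dp99} estimated the probability of failure of
a single test, on independent points uniformly distributed in a cube or in the
unit ball $\B$ of dimension $\delta$. They proved that the orientation
determinant is smaller than $V$ in absolute value with probability $\Theta(V)$.
For the insphere determinant with $\delta\geq2$ they obtained $O(V\ln(1/V))$, by
writing it as the volume of a simplex times the power of a point with respect to
a sphere.

What one wishes to know is the number of failures during a whole computation.
This cannot be obtained by multiplying the above probabilities by the number of
tests, for two reasons. The first is scale. A Delaunay algorithm tests points
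that are close to one another, and we shall see that a fixed small threshold $V$
is reached $\Omega(Vn^{2+2/\delta})$ times on average for $n$ uniform points.
Implementations therefore scale the threshold with the arguments.
The second reason is selection, and it survives scaling. Sort $n$ uniform points
of a half-disk by angle around its center, with relative threshold $u\leq1/n$.
Consecutive points must be compared, so on average $\Omega(un^2)$ of the
$O(n\log n)$ orientation tests fall below the threshold.

Existing results on whole computations ask which precision is sufficient.
For controlled perturbation \cite{hs}, Funke, Klein, Mehlhorn and Schmitt
\cite{fkms} show that $O(\log n+\log(1/\xi))$ bits suffice for Delaunay
triangulation when the points may be moved by $\xi$; see also \cite{mos}.
Erickson, van der Hoog and Miltzow \cite{ehm} obtain logarithmic precision for a
wide class of algorithms on perturbed inputs, by a union bound over all the
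tests that could be performed. The number of bits needed to determine a random
order type is studied in \cite{ddgg}. Failure rates inside a Delaunay program
have been measured \cite{pion}, but to our knowledge no rate independent of $n$
has been proved.

In this paper we show that the randomized incremental algorithm of Clarkson and
Shor \cite{cs} does not suffer from selection. Let $u$ measure the relative
error of the arithmetic and $\eta$ the absolute error of the data, and let $T$
be the number of tests. The dimension $\delta\geq2$ is fixed, and the filter is
the scaled one described in Section~2.

Our first result requires only that the points be independent and that their
densities have $(1/\sigma)$-Lipschitz logarithms. The densities may all differ,
so this covers an arbitrary configuration, however degenerate, under a suitable
random perturbation of size $\sigma$. The expected number of failures among
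tests of diameter at most $R$ is then
\[
O\Bigl((1+R/\sigma)^{\delta}\,\bigl(u+\eta\,n^{1/\delta}/\sigma\bigr)\,\E T\Bigr)
\]
(Theorem~1). With exact data the rate is linear in $u$, has no logarithmic
factor, and does not depend on $n$. For uniform points in the ball we obtain
$O(un\ln n+\eta n^{1+1/\delta})$ expected failures, with no restriction on the
diameter (Theorem~2). As a consequence, on these points the algorithm needs, up
to an additive constant, no more bits than are required to determine its output,
namely $(1+1/\delta)\log_2n$ (Theorem~3). We do not treat the uniform
distribution in a cube or point location by walking, and we do not evaluate the
constants.

The proof starts from the factorization of \cite{dp99} and charges each failure
to a conflict, that is, to a point lying inside a sphere. Several tools come
from elsewhere. Conditioning on a hyperplane by Blaschke's change of variables
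was used in smoothed analysis by Spielman and Teng \cite{st}. Log-Lipschitz
densities, and their use as substitutes for Gaussians, follow Dadush and
Huiberts \cite{dh}. The moment bound for conflict lists is a form of that
of~\cite{cs}.

\section{Analysis of the tests performed by the algorithm}

Throughout, $n\geq\delta+2$, and $C$ and $c$ denote positive constants that
depend only on $\delta$ and may change from line to line. The points are
independent and have densities, so they are almost surely in general position.
They are inserted in a uniformly random order, independent of their positions.

A {\em cell} $\tau$ is either a set of $k=\delta+1$ input points with their open
circumscribed ball, or a set of $k=\delta$ input points with one of the two open
half-spaces bounded by the hyperplane through them. A cell of the second kind is
regarded as a simplex with an extra vertex at infinity. The ball or half-space is
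the {\em zone} $Z_\tau$, and its boundary is $S_\tau$. A sphere has center $o$
and radius $r$; for a hyperplane we put $r=\infty$. The {\em conflict list}
$K_\tau$ is the set of input points in $Z_\tau$.

For $j\geq\delta$, let $D_j$ be the set of cells whose vertices are among the
first $j$ points and whose zones contain none of these points. This is the
Delaunay triangulation, completed by the facets of the convex hull. Each cell of
$D_j$ has $\delta+1$ faces, and shares each of them with one other cell.

The algorithm \cite{cs} starts at step $\delta$, where it creates the two cells
of $D_\delta$ and tests them against all other points. Step $j>\delta$ destroys
the cells whose zones contain the $j$th point. For each face separating a
destroyed cell $\tau'$ from a surviving cell $\tau''$, it creates the cell
$\tau$ joining this face to the new point. One has
$K_\tau\subset K_{\tau'}\cup K_{\tau''}$, and $K_\tau$ is found by testing $\tau$
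against each uninserted point of this union. These tests are the only numerical
operations. We write $t_\tau$ for the number of tests on $\tau$, so that
$T=\sum t_\tau$. Since failures are resolved exactly, the filter does not affect
which tests are performed.

To test $\tau$ against $q$, we move the origin to a vertex of $\tau$, as in
\cite{dp99}. We then evaluate the determinant $\Delta(\tau,q)$ with one row for
$q$ and one for each other vertex. The row of a point $x$ is $(x,|x|^2)$ if
$k=\delta+1$, and $x$ if $k=\delta$. Put $\nu=2$ in the first case and $\nu=1$ in
the second, so that $k=\delta-1+\nu$. Given $u,\eta\geq0$, let
\[
\ell=\eta+\diam(\tau),\qquad L=\eta+\diam(\tau\cup\{q\}),
\]
where the diameters are those of the finite point sets. We call the test
{\em critical} if
\begin{equation}\label{critical}
|\Delta(\tau,q)|\leq(u\ell+\eta)\,\ell^{k-2}L^{\nu}.
\end{equation}
Let $F$ be the number of critical tests performed by the algorithm, and $F_R$ the
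number of those with $\diam(\tau\cup\{q\})\leq R$.

Condition (\ref{critical}) describes the usual scaled filter. Each term of the
expanded determinant is $O(\ell^{k-1}L^\nu)$. Arithmetic with a $b$-bit mantissa,
without overflow or underflow, produces an error of $O(2^{-b})$ times this
quantity. An error $\eta_0\leq\eta$ on the coordinates contributes
$O(\eta_0/\ell)$ times the same quantity. Hence a filter that uses these error
bounds, or sharper ones, fails only on tests that are critical for $u=C2^{-b}$
and $\eta=C\eta_0$. The case $\eta=0$ is the customary idealization in which real
data enter the arithmetic exactly.

We now normalize the factorization of \cite{dp99}, so that it behaves well for
large spheres:
\begin{equation}\label{factor}
|\Delta(\tau,q)|=J(\tau)\,|W(q)|.
\end{equation}
For a sphere, $W(q)=(|q-o|^2-r^2)/(2r)$, and $J$ is $2r$ times the volume of the
parallelotope spanned by the edges of $\tau$ at a vertex. For a hyperplane, $W$
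is the signed distance to it, negative in the zone, and $J$ is the
$(\delta-1)$-dimensional volume of the parallelotope spanned by the edges at a
vertex.

Whether a cell belongs to $D_j$ depends on its zone, and not on where its
vertices lie on $S_\tau$. Once the zone is fixed, the vertices are therefore
still free to move. To exploit this, put
\[
m=2\delta+3,\qquad \gamma=\frac{m}{m-1}=1+\frac1{2\delta+2}.
\]
We shall attach a number $\varepsilon(Z)\geq0$ to each zone and a {\em shape
factor} $0<s(\tau)\leq1$ to each set of vertices, and put
$\theta(\tau)=\varepsilon(Z_\tau)/s(\tau)$. For any fixed choice of the input
points that play the roles of the vertices and of $q$, we want
\begin{align}
\Prob\bigl(s(\tau)<t\mid S_\tau\bigr)&\leq Ct^{\gamma}
   &&\text{for all }t>0,\label{H1}\\
\Prob\bigl((\tau,q)\text{ critical}\mid\tau\bigr)
   &\leq C\,\theta(\tau)\,\Prob(q\in Z_\tau\mid\tau)
   &&\text{if }\theta(\tau)\leq1.\label{H2}
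\end{align}
The analysis thus has four parts, one per subsection:
\begin{enumerate}
\item Study $J$ when the vertices move on a given sphere or hyperplane;
\item Establish (\ref{H1}) and (\ref{H2}) for log-Lipschitz densities;
\item Establish them for the uniform distribution in the ball;
\item Deduce from them a bound on the critical tests of each step.
\end{enumerate}

\subsection{Simplices inscribed in a given sphere}

The Blaschke--Petkantschin formulas \cite[Theorems 7.2.7 and 7.3.1]{sw} state
that Lebesgue measure on $k$-tuples of points factors as
$J(y_1,\ldots,y_k)\,dy_1\cdots dy_k\,dS$. Here $dS$ is a measure on spheres (or
hyperplanes), and $dy_i$ is area on $S$. So if the vertices have densities
$f_1,\ldots,f_k$, then, given $S$, their density on $S^k$ is proportional to
\begin{equation}\label{BP}
J(y_1,\ldots,y_k)\,f_1(y_1)\cdots f_k(y_k).
\end{equation}
The factor $J$ is what will give an exponent larger than 1 in (\ref{H1}).

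The {\em cap} of center $x\in S$ and radius $\rho$ is
$\{y\in S:|y-x|\leq\rho\}$. Fix a finite $\rho\leq r$ and points
$x_1,\ldots,x_k\in S$. Let $Q$ be the product of the caps of radius $\rho$ around
them, let $\lambda=\rho+\diam\{x_1,\ldots,x_k\}$, and let $J_{\max}$ be the
maximum of $J$ on $Q$. We first show that
\begin{equation}\label{Jmax}
J_{\max}\geq c\,\rho^{k-2}\lambda^{\nu}.
\end{equation}

If $S$ is a hyperplane, two of the vertices can be chosen at distance $\lambda$
from each other. Each further vertex can be chosen in its cap at distance at
least $\rho$ from the affine hull of the preceding ones. This gives
$J\geq\lambda\rho^{k-2}$.

If $S$ is a sphere, take $y_k=x_k$ as origin. For $i\leq\delta$ put
$\lambda_i=\rho+|x_i|$, and number the points so that $\lambda_1$ is the largest;
then $\lambda_1\geq\lambda/2$. The inversion $y\mapsto y'=y/|y|^2$ maps
$S\setminus\{0\}$ onto a hyperplane $S'$ at distance $1/(2r)$ from the origin.
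Therefore
\[
J=2r\,|\det(y_1,\ldots,y_\delta)|=|y_1|^2\cdots|y_\delta|^2\,J',
\]
where $J'$ is the volume of the parallelotope spanned in $S'$ by the vectors
$y'_i-y'_1$.

There is a point of $S$ within $\rho/2$ of $x_i$ whose norm is at least
$\lambda_i/5$: take $x_i$ itself if $|x_i|\geq\rho/4$, and otherwise any point of
$S$ at distance $\rho/2$ from $x_i$. The cap of radius $\rho/10$ around this point
lies in the $i$th cap, and on it $\lambda_i/10\leq|y|\leq\lambda_i$. Since
$|y'-z'|=|y-z|/(|y||z|)$, the image of this small cap contains a ball of $S'$ of
radius $\rho/(10\lambda_i^2)$. Choose $y'_1$ in the first of these balls. Choose
each further $y'_i$ in its own ball, at distance at least $\rho/(10\lambda_i^2)$
from the affine hull of the preceding points. Then
$J\geq c\lambda_1^2\rho^{\delta-1}$, which proves (\ref{Jmax}).

Next we use the inequality of Brudnyi and Ganzburg \cite{bg}. If $P$ is a nonzero
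polynomial of degree at most $D$ on a convex body of $\mathbb{R}^N$, the fraction
of the body on which $|P|\leq t\max|P|$ is at most $4Nt^{1/D}$.
For a hyperplane, $Q$ is convex and $J$ is the absolute value of a polynomial of
degree $\delta-1$. For a sphere, each cap is parametrized, in a suitable
orthonormal frame, by $o+r(2z,1-|z|^2)/(1+|z|^2)$. Since $\rho\leq r$, the
parameter $z$ ranges over a ball of radius less than 1 centered at the origin of
$\mathbb{R}^{\delta-1}$. The area element and the denominators then vary by
bounded factors, and $J\prod_i(1+|z_i|^2)$ is the absolute value of a polynomial
of degree at most $2\delta+2$ on a product of balls.

In both cases the fraction of $Q$ on which $J\leq tJ_{\max}$ is at most
$Ct^{\gamma-1}$. In particular the mean of $J$ on $Q$ is at least $cJ_{\max}$.
Together with (\ref{Jmax}), this gives, for all $t>0$,
\begin{equation}\label{shape}
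\int_QJ\geq c\,\rho^{k-2}\lambda^\nu\,|Q|,
\qquad
\int_{Q\cap\{J\leq t\rho^{k-2}\lambda^\nu\}}J\ \leq\ Ct^{\gamma}\int_QJ,
\end{equation}
where $|Q|$ is the measure of $Q$.

\subsection{Points with smooth densities}

Call a density $f$ on $\mathbb{R}^\delta$ {\em $\sigma$-smooth} if
$f(x)\leq e^{|x-y|/\sigma}f(y)$ for all $x$ and $y$. An example is the density
proportional to $e^{-|x-z|/\sigma}$, for any center $z$. In this subsection all
points have $\sigma$-smooth densities, and only tests of diameter at most $R$ are
counted as critical. Put
\[
\Lambda=1+R/\sigma,\qquad \rho=\min(r,\sigma),\qquad \lambda_\tau=\rho+\diam(\tau),
\]
\[
s(\tau)=\min\Bigl(1,\frac{J(\tau)}{\rho^{k-2}\lambda_\tau^{\nu}}\Bigr),
\qquad
\varepsilon(Z)=C_0\,\Lambda^{\delta}\Bigl(u+\frac{\eta}{\rho}\Bigr),
\]
with $C_0=320\cdot3^{\delta-2}$.

On a product $Q$ of caps of radius $\rho$, each density varies by a factor of at
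most $e^2$, and $\lambda_\tau\leq3\lambda$. By (\ref{shape}), the integral of
(\ref{BP}) over $Q\cap\{s<t\}$ is at most $Ct^\gamma$ times its integral over $Q$.
Integrate this inequality over the centers $(x_1,\ldots,x_k)\in S^k$. All caps of
radius $\rho$ have the same area, so every $k$-tuple of vertices receives the
same weight. This proves (\ref{H1}).

Now suppose that $\theta\leq1$. Then $\varepsilon\leq1$, so $\eta\leq\rho$ and
$\ell\leq\lambda_\tau$. By (\ref{critical}) and (\ref{factor}), a critical point
$q$ satisfies
\[
|W(q)|\leq\frac{u+\eta/\rho}{s}\cdot\frac{\lambda_\tau^{\delta-2}L^\nu}{\rho^{k-2}}.
\]
If $r\geq\sigma$, both $\lambda_\tau$ and $L$ are at most $\sigma\Lambda$, and the
last fraction is at most $\sigma\Lambda^{k-1}\leq\sigma\Lambda^\delta$.
If $r<\sigma$, then $\lambda_\tau\leq3r$ and
\[
L^2\leq(3r+|q-o|)^2\leq18r^2+2|q-o|^2=20r^2+4rW(q),
\]
so that $|W(q)|\leq\theta\,(20r+4|W(q)|)/320$. In both cases
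$|W(q)|\leq\theta\rho/8$.

Since $|W(q)|$ is at least half the distance from $q$ to $S$, the point $q$ lies
within $\theta\rho/4$ of $S$. Write the density of $q$ in polar coordinates around
$o$, or in normal coordinates if $S$ is a hyperplane. Along a normal segment
extending $\rho/4$ on both sides of $S$, this density, Jacobian included, varies
by a bounded factor. The critical points occupy a fraction at most $\theta$ of
the segment, while half of the segment lies in $Z$. Integrating over the segments
proves (\ref{H2}).

\subsection{Uniform points in the ball}

The uniform density on $\B$ is not smooth, and a zone may meet $\B$ in a very
thin lens. We describe this lens by a width $a$ and a depth $h$. Let $q_0$
minimize $W$ on $\B$, let $h=-W(q_0)>0$, and let $d=\diam(S\cap\B)$.

Call a cell {\em inner} if its zone is a ball with center in $\B$. Then $q_0=o$
and $h=r/2$, and we put $a=r\leq2$. Call the other cells {\em outer}. For these
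$|q_0|=1$, and expanding $W$ gives
\begin{equation}\label{lens}
W(q)+h=\kappa\,|q-q_0|^2+\beta\,(1-|q|^2).
\end{equation}
Here $\kappa=\beta=1/2$ for a half-space, while $\kappa=|o|/(2r)$ and
$\beta=(|o|-1)/(2r)$ for a ball. As $S$ meets $\B$, we have $\kappa\geq1/4$ and
$0\leq\beta\leq1/2$. We put $a=\sqrt{h/\kappa}$.

For both types of cell,
\begin{equation}\label{growth}
W(q)+h\geq h\,|q-q_0|^2/a^2\qquad\text{for all }q\in\B.
\end{equation}
Thus $S\cap\B$ lies within distance $a$ of $q_0$, and $d\leq2a$. Inside the zone
$|W|$ is at most the distance to $S$, so $h\leq a$. Altogether
\begin{equation}\label{ah}
a^2/4\leq h\leq a\leq4.
\end{equation}
We record three further facts.

(i) $\vol(Z\cap\B)\geq c\,a^{\delta-1}h$. This is clear for inner cells. For outer
cells, by (\ref{lens}), the zone contains every $q\in\B$ with $|q-q_0|^2<a^2/2$
and $1-|q|^2<h$.

(ii) The vertices of an outer cell lie within $4h$ of the unit sphere. If
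$\beta\geq1/4$ this follows from (\ref{lens}). Otherwise
$h=r(1-4\beta^2)/2\geq3r/8$ and $a^2\leq2rh\leq16h^2/3$, and the vertices are
within $a\leq4h$ of $q_0$.

(iii) If $a\leq1$ then $d\geq a$. For an inner cell, $\B$ contains $o+rv$ for
every unit vector $v$ within $60^\circ$ of $-o$ (for every $v$ if $o=0$). For an
outer cell, $S$ contains the points of the unit sphere at distance $a$ from $q_0$.
These form a set of diameter $2a\sqrt{1-a^2/4}\geq a$.

\smallskip
With a sufficiently large constant $C_0$, define
\[
s(\tau)=\min\Bigl(1,\frac{J(\tau)}{d^{\,k-2+\nu}}\Bigr),
\qquad
\varepsilon(Z)=C_0\Bigl(u+\frac\eta d\Bigr)\Bigl(\frac ad\Bigr)^{\nu-1}\frac ah .
\]
Given $S$, the vertices have density proportional to $J$ on $(S\cap\B)^k$. If
$S\cap\B$ is a cap of radius $\rho\leq r$, then $d\leq2\rho$, and (\ref{H1})
follows from (\ref{shape}) with all the $x_i$ equal. Otherwise $S$ is a sphere and
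$S\cap\B$ contains a cap of radius $r$. By (\ref{shape}), the integral of $J$ over
$(S\cap\B)^k$ is then at least $cr^{\delta+1}|S|^k$. Integrating (\ref{shape})
over the centers, with $\rho=r$, shows that the integral of $J$ over
$S^k\cap\{s<t\}$ is at most $Ct^\gamma r^{\delta+1}|S|^k$. So (\ref{H1}) holds in
this case too.

Suppose now that $\theta\leq1$. Since $a/d\geq1/2$ and $a/h\geq1$, we have
$\eta\leq d$. Hence $\ell\leq2d$ and $L\leq4a+|q-q_0|$. By (\ref{growth}),
$(L/a)^\nu\leq C(2+|W(q)|/h)$. A critical point $q\in\B$ therefore satisfies
\[
\frac{|W(q)|}h\leq\frac{C(u+\eta/d)\,d^{1-\nu}L^\nu}{s\,h}
\leq\frac{C\theta}{C_0}\Bigl(2+\frac{|W(q)|}h\Bigr),
\]
which gives $|W(q)|\leq\theta h$ if $C_0$ is large.

Let $\Omega_t=\{q\in\B:W(q)\leq t\}$. Both $W$ and $\B$ are convex. So the
homothety of center $q_0$ and ratio $(1-\theta)/(1+\theta)$ maps
$\Omega_{\theta h}$ into $\Omega_{-\theta h}$, and the one of ratio $1/(1+\theta)$
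maps it into $\Omega_0$. It follows that
\[
\vol(\Omega_{\theta h})-\vol(\Omega_{-\theta h})
\leq\bigl((1+\theta)^\delta-(1-\theta)^\delta\bigr)\vol(\Omega_0)
\leq C\theta\,\vol(Z\cap\B),
\]
which is (\ref{H2}).

\subsection{Charging critical tests to conflicts}

Put
\[
N_j=\E|D_j|,\qquad j^*=\max(\delta+1,\lceil j/2\rceil),\qquad
\bar N_j=N_{j^*}+N_{(j-1)^*}.
\]
We begin with the moments of the conflict lists. For $\delta\leq j<n$ and every
integer $1\leq\alpha\leq m+1$,
\begin{equation}\label{moments}
N_j\leq CN_{j^*},\qquad
\E\sum_{\tau\in D_j}|K_\tau|^\alpha\leq C\,\frac{(n-j)\,n^{\alpha-1}}{j^\alpha}\,N_{j^*}.
\end{equation}
This is trivial for $j\leq\delta+1$. For larger $j$, fix the points. A cell with
$k$ vertices and $y$ conflicts belongs to $D_j$ with probability
$P_j=(j)_k(n-j)_y/(n)_{k+y}$, in falling factorials. Hence
$P_j\leq Cx^yP_{j^*}$, where $x=(n-j)/(n-j^*)<1$. Moreover $j-j^*\geq cj$, so
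\[
y^\alpha x^y\leq\frac{Cx}{(1-x)^\alpha}\leq C\,\frac{(n-j)\,n^{\alpha-1}}{j^\alpha}.
\]
Summing over all cells and averaging over the points gives (\ref{moments}).

Given the points and the first $j-1$ insertions, a cell $\tau'\in D_{j-1}$ is
destroyed at step $j$ with probability $|K_{\tau'}|/(n-j+1)$. Each of its
$\delta+1$ faces then gives rise to at most one new cell $\tau$, with
$t_\tau\leq|K_{\tau'}|+|K_{\tau''}|$. Therefore, for $1\leq\alpha\leq m$,
\begin{equation}\label{tmoments}
\E\sum_{\tau\text{ created at step }j}t_\tau^{\alpha}
\ \leq\ \frac C{n-j+1}\,\E\sum_{\tau\in D_{j-1}}|K_\tau|^{\alpha+1}
\ \leq\ C\Bigl(\frac nj\Bigr)^{\alpha}\frac{\bar N_j}j .
\end{equation}
The final bound also holds, trivially, for $j=\delta$.

We shall use backwards analysis in the following form. Given the points and the
set of the first $j$ of them, a cell of $D_j$ with $k$ vertices was created at
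step $j$ with probability $k/j$. It yields
\begin{equation}\label{work}
c\sum_{j=\delta}^{n-1}\frac n{j^2}\bar N_j\ \leq\ \E T\ \leq\
C\sum_{j=\delta}^{n-1}\frac n{j^2}\bar N_j .
\end{equation}
The upper bound is (\ref{tmoments}) with $\alpha=1$. For the lower bound, let
$\delta+2\leq i\leq n/2$. Step $i$ creates at least $\delta N_i/i$ cells on
average, and so destroys at least $cN_i/i$ on average. This means that
$\E\sum_{\tau\in D_{i-1}}|K_\tau|\geq cnN_i/i$. Every conflict of a cell is tested
when the cell is created, so step $i-1$ performs at least $cnN_i/i^2$ tests on
average. Each such $i$ equals $j^*$ or $(j-1)^*$ for at most four values of $j$,
all at least $i$. The remaining terms of the sum involve $N_{\delta+1}=\delta+2$
and total $O(n)$, while $T\geq2(n-\delta)$. This proves (\ref{work}).

Now assume (\ref{H1}) and (\ref{H2}), and put
\[
G_j=\E\sum_{\tau\in D_j}\varepsilon(Z_\tau)^{\gamma}.
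\]
Call a cell {\em good} if $\theta\leq1$, and {\em bad} otherwise. Fix the insertion
order and the indices of $k$ of the first $j$ points. Condition on the sphere or
hyperplane $S$ through these $k$ points, and on all the other points. For each
zone bounded by $S$, this determines whether the cell belongs to $D_j$, and it
determines the conflict list. The vertices still have the distribution
(\ref{BP}). By (\ref{H1}) the cell is bad with conditional probability at most
$C\varepsilon^\gamma$. Since $\gamma>1$, the conditional expectation of $1/s$ is at
most $C$. Summing over the choices of indices, we get
\begin{equation}\label{resample}
\E\,|\{\tau\in D_j\text{ bad}\}|\leq CG_j,
\qquad
\E\sum_{\tau\in D_j}\theta(\tau)|K_\tau|
\leq C\,\E\sum_{\tau\in D_j}\varepsilon(Z_\tau)|K_\tau| .
\end{equation}

For a good cell created at step $j$, we count all uninserted critical points,
whether they are tested or not. Given the order, these points are independent of
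the first $j$ points, so (\ref{H2}) applies to each of them. We use in turn
backwards analysis, (\ref{H2}), (\ref{resample}), H\"older's inequality and
(\ref{moments}). The expected count is at most
\[
\frac Cj\,\E\sum_{\tau\in D_j}\theta(\tau)|K_\tau|
\leq\frac Cj\,G_j^{1/\gamma}\Bigl(\E\sum_{\tau\in D_j}|K_\tau|^m\Bigr)^{1/m}
\leq C\,\frac n{j^2}\,G_j^{1/\gamma}\bar N_j^{1/m}.
\]

For a bad cell created at step $j$, we count all of its $t_\tau$ tests. This
number depends on the neighboring cells, and may be correlated with the shape of
$\tau$. H\"older's inequality separates the two. By backwards analysis and
(\ref{resample}), at most $CG_j/j$ bad cells are created on average. So by
(\ref{tmoments}) the expected count is at most
\[
\Bigl(\frac{CG_j}j\Bigr)^{1/\gamma}
\Bigl(C\Bigl(\frac nj\Bigr)^m\frac{\bar N_j}j\Bigr)^{1/m}
\leq C\,\frac n{j^2}\,G_j^{1/\gamma}\bar N_j^{1/m}.
\]
Step $n$ performs no test. In conclusion,
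\begin{equation}\label{master}
\E(\text{number of critical tests})
\leq C\sum_{j=\delta}^{n-1}\frac n{j^2}\,G_j^{1/\gamma}\,\bar N_j^{1/m}.
\end{equation}

\section{Completing the analysis}

It remains to estimate $G_j$ for the two kinds of input, and to see how tight the
resulting bounds are.

\subsection{Smooth densities}

Here $\varepsilon$ varies only through the term $\eta/\rho$. Put
$\rho_j=\sigma j^{-1/\delta}$. A $\sigma$-smooth density is at most
$C\sigma^{-\delta}$. So for $i\geq0$, the expected number of sets of $\delta+1$
among the first $j$ points with circumradius at most $2^{-i}\rho_j$ is at most
\[
j^{\delta+1}\bigl(C\,2^{-i\delta}/j\bigr)^{\delta}\leq Cj\,2^{-i\delta^2}.
\]
We have $\gamma<\delta^2$. Also $N_j\geq j/(\delta+1)$, because every inserted
point is a vertex. Consequently
\[
\E\sum_{\tau\in D_j}(\rho_j/\rho)^\gamma
\leq N_j+Cj\sum_{i\geq0}2^{(i+1)\gamma-i\delta^2}\leq CN_j\leq C\bar N_j .
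\]
Thus $G_j^{1/\gamma}\leq C\Lambda^\delta(u+\eta/\rho_j)\bar N_j^{1/\gamma}$.
Substituting in (\ref{master}) and using (\ref{work}), we obtain our main result.

\begin{quote}
{\bf Theorem 1.} {\em Let $\delta\geq2$, and consider $n\geq\delta+2$ independent
points of $\mathbb{R}^\delta$, each with its own $\sigma$-smooth density. For all
$u,\eta\geq0$ and $R>0$, the randomized incremental algorithm satisfies}
\begin{align*}
\E F_R&\leq C\Bigl(1+\frac R\sigma\Bigr)^{\delta}\,
\sum_{j=\delta}^{n-1}\frac n{j^2}\,\bar N_j\Bigl(u+\frac{\eta\,j^{1/\delta}}\sigma\Bigr)\\
&\leq C\Bigl(1+\frac R\sigma\Bigr)^{\delta}
\Bigl(u+\frac{\eta\,n^{1/\delta}}\sigma\Bigr)\,\E T .
\end{align*}
\end{quote}

No bound on the size of the triangulation is needed. In the plane $N_j\leq2j$,
and the theorem gives
$\E F_R\leq C(1+R/\sigma)^2(un\ln n+\eta n^{3/2}/\sigma)$.

Gaussian perturbations cost only logarithmic factors. Let the points be
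independent Gaussians with covariance $\sigma^2I$, where $\sigma\leq1$, centered at
arbitrary points $z_i\in\B$. Then, with no restriction on the diameter,
\[
\E F\leq C\Bigl(\frac{\ln n}\sigma\Bigr)^{\delta}
\Bigl(u+\frac{\eta\,n^{1/\delta}\ln n}\sigma\Bigr)\E T+\frac1n .
\]
To see this, let $\psi(t)=t^2/2$ for $t\leq M$ and $\psi(t)=Mt-M^2/2$ for $t>M$.
The density proportional to $\exp(-\psi(|x-z_i|/\sigma))$ is $(\sigma/M)$-smooth,
and within distance $M\sigma$ of $z_i$ it is proportional to the Gaussian. Take
$M=C\sqrt{\ln n}$ with $C$ large. The two inputs can then be coupled so that,
except with probability $1/(2n^{\delta+3})$, they coincide and have diameter at
most $R=2+2M\sigma$. Since always $T\leq2n^{\delta+2}$, the exceptional event
changes each expectation by at most $1/n$. Theorem~1, applied to the smooth
densities, now gives the bound.

\subsection{The ball}

We split the cells into three families. By fact (i), the zone of a given cell is
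free of the other $j-k$ points with probability at most
$C\exp(-cj\,a^{\delta-1}h)$.

{\em Cells with $a>1$.} Their zones are empty with probability at most
$Ce^{-cj}$. By (\ref{ah}) and $d\geq\diam(\tau)$, we have
$\varepsilon\leq C(u+\eta)\,\diam(\tau)^{-\nu}$. Now $k$ uniform points have
diameter at most $t$ with probability $O(t^{\delta(k-1)})$, and
$\nu\gamma<\delta(k-1)$. So $\diam(\tau)^{-\nu\gamma}$ has finite mean. There are
$O(j^{\delta+1})$ candidate cells, so this family contributes $O(1)$ to $N_j$ and
$O((u+\eta)^\gamma)$ to $G_j$.

{\em Inner cells with $a\leq1$.} Group them by the power of two $A$ such that
$A/2<a\leq A$, and put $x=jA^\delta$. The vertices of such a cell lie in one of
$O(A^{-\delta})$ fixed sets of volume $O(A^\delta)$. The expected number of cells
of the group in $D_j$ is therefore at most
\[
CA^{-\delta}x^{\delta+1}e^{-cx}=Cj\,x^\delta e^{-cx}.
\]
By (iii), $\varepsilon\leq C(u+\eta j^{1/\delta}x^{-1/\delta})$. The values of $x$
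lie in a geometric progression. Summing over them, this family contributes $O(j)$
to $N_j$ and $O(j(u+\eta j^{1/\delta})^\gamma)$ to $G_j$.

{\em Outer cells with $a\leq1$.} Group them by the powers of two $A$ and $H$ such
that $A/2<a\leq A$ and $H/2<h\leq H$, and put $x=jA^{\delta-1}H$. By (\ref{ah}),
$A^2/16\leq H\leq A$, that is,
\[
(x/j)^{1/\delta}\leq A\leq(16x/j)^{1/(\delta+1)}.
\]
Take an $A$-net of the unit sphere. By (ii), the vertices lie in one of
$O(A^{1-\delta})$ fixed sets of volume $O(x/j)$. So the expected number of cells of
the group in $D_j$ is at most $CA^{1-\delta}x^\delta e^{-cx}$. By (iii),
\[
\varepsilon\leq C(uA+\eta)/H=C(uA+\eta)A^{\delta-1}j/x .
\]
For fixed $x$, the sums over $A$ are geometric. The contribution to $N_j$ is at
most $C\sum_x(j/x)^{1-1/\delta}x^\delta e^{-cx}=O(j)$. The contribution to $G_j$ is
at most
\begin{multline*}
Cj^\gamma\sum_xx^{\delta-\gamma}e^{-cx}\sum_A(uA+\eta)^\gamma A^{(\delta-1)(\gamma-1)}\\
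\leq C\Bigl(u^\gamma j^{\frac{\delta+\gamma-1}{\delta+1}}
 +\eta^\gamma j^{1+\frac{2(\gamma-1)}{\delta+1}}\Bigr)
\leq Cj\,(u+\eta j^{1/\delta})^\gamma,
\end{multline*}
where the last step uses $\gamma\leq2$.

Altogether $G_j\leq Cj(u+\eta j^{1/\delta})^\gamma$. We have also recovered Dwyer's
bound $N_j=O(j)$ \cite{dwyer}. Now (\ref{master}) gives the first part of the
following theorem; the second part is proved in the next subsection.

\begin{quote}
{\bf Theorem 2.} {\em For $n\geq\delta+2$ independent uniform points in $\B$, with
$\delta\geq2$, and for all $u,\eta\geq0$, the randomized incremental algorithm
satisfies}
\[
\E F\leq C\bigl(u\,n\ln n+\eta\,n^{1+1/\delta}\bigr).
\]
{\em If $u\leq1$ and $\eta\leq n^{-1/\delta}$, this is the exact order of $\E F$.}
\end{quote}

\subsection{Tightness}

Let the points be uniform in $\B$, and let $j\geq\delta+1$. Place in $\B$ a number
$\Theta(j)$ of disjoint balls of radius $\omega=cj^{-1/\delta}$. In each of them
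draw a concentric regular simplex of circumradius $\omega/2$. Say that $\delta+1$
points are {\em well placed} if they lie within $c\omega$ of its respective
vertices. The constant is taken so small that their circumscribed sphere stays
within $\omega/10$ of that of the regular simplex.

With probability at least $c$, a given ball contains exactly $\delta+1$ of the
first $j$ points, and these are well placed. On average this produces at least
$cj$ cells of $D_j$ with $\diam(\tau)\geq c\omega$ and $J\leq C\omega^{\delta+1}$.
A point in the zone of such a cell, within distance $t$ of the sphere, has
$|\Delta|\leq C\omega^{\delta+1}t$. It is therefore critical when
$t=c(u\omega+\eta)$. An uninserted point falls in this layer with probability at
least $c\min(1,t/\omega)/j$. It is then a conflict, so it is tested when the cell
is created. Backwards analysis gives
\begin{equation}\label{lower}
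\E F\geq c\sum_{j=\delta+1}^{n-1}\frac{n-j}j\,\min\bigl(1,\,u+\eta j^{1/\delta}\bigr),
\end{equation}
which completes the proof of Theorem~2.

Taking $t=cV/\omega^{\delta+1}$ instead deals with a fixed threshold
$V\leq n^{-1-2/\delta}$. On average, at least $cVn^{2+2/\delta}$ of the tests
performed have $|\Delta|\leq V$.

The proof of (\ref{lower}) applies equally to $F_1$ when all points have the
1-smooth density proportional to $e^{-|x|}$. So in the plane, in the same range of
$u$ and $\eta$, the first bound of Theorem~1 has the right dependence on $u$,
$\eta$ and $n$.

The exponent $\delta$ in the term $u(1+R/\sigma)^\delta$ cannot be lowered either.
Take $n=\delta+2$ and $\sigma\leq1/4$. Use densities proportional to
$e^{-|x-z|/\sigma}$, with $z=0$ for $\delta+1$ points and $|z|=1$ for the other
one. With probability at least $c$, the far point is not inserted last and the
first $\delta+1$ points lie within $\sigma$ of their centers. Their simplex is
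tested against the last point $q$, with a threshold of at least $cu$. Its sphere
has radius at least $\sigma$ and passes within $\sigma$ of the origin.
The gradient of $\Delta$ in $q$ is $O(\sigma^{\delta-1})$ for $|q|\leq3\sigma$, as
one sees by subtracting one of the nearby vertices from the others. Hence
$\E F_3\geq c\min(1,u/\sigma^\delta)$, while $T=O(1)$.

\section{Example: \normalsize choosing the length of the mantissa}

We now ask how many bits make exact arithmetic unnecessary. Take $n$ uniform
points in $\B$, round their coordinates down to multiples of $2^{-b}$, and compute
with a $b$-bit mantissa. Write
\[
b=\Bigl(1+\frac1\delta\Bigr)\log_2n+g .
\]
Then $u$ and $\eta$ are $O(2^{-b})$, and Theorem~2 gives $\E F\leq C2^{-g}$.

The lower bounds above concern critical tests, which a finer filter or another
algorithm might avoid. We show that in this setting nothing substantial can be
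gained. Say that the truncated coordinates {\em determine} the triangulation if
all labeled point sets in $\B$ with these truncations have the same Delaunay cells.

Suppose first that $2^{-b}\leq c\omega$, where $\omega$ is the radius of the
$\Theta(n)$ disjoint balls of Section~3.3 for $j=n$. Call one of these balls
{\em ambiguous} if it contains exactly $\delta+2$ points, of which $\delta+1$ are
well placed, and the remaining point $q$ has two properties. It is within
$2^{-b}/8$ of the sphere through the others, and it is at least $2^{-b}/4$ away from
the boundary of its grid cube. Then $q$ can be moved to either side of the sphere
without changing its truncation. The simplex is a Delaunay cell in one case and
not in the other, so the triangulation is not determined.

The configurations with the first property have measure at least
$c\,\omega^{\delta(\delta+2)}2^{-b}/\omega$. Translate all of them by a common
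vector, chosen uniformly in $[0,2^{-b}]^\delta$. Each acquires the second property
with probability $2^{-\delta}$, so for some vector at least this fraction of them
do. (We start with half the tolerance in the definition of well placed, so that
the translated points remain well placed.) Each ball is therefore ambiguous with
probability at least $c\,2^{-b}/\omega$. The number $Y$ of ambiguous balls
satisfies $\E Y\geq c\,2^{-g}$.

Let $v=O(1/n)$ be the probability that a point falls in a given ball, and let
$k=\delta+2$. The $i$th ball is ambiguous with probability
$\binom nk\pi_i(1-v)^{n-k}$, where $\pi_i$ is the probability that $k$ given points
form a suitable configuration in it. Two balls $i\neq i'$ are both ambiguous with
probability $\binom nk\binom{n-k}k\pi_i\pi_{i'}(1-2v)^{n-2k}$. This is at most
$(1-v)^{-2k}$ times the product of their probabilities. Chebyshev's inequality
gives
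\[
\Prob(Y=0)\leq\frac1{\E Y}+\frac Cn\leq C\Bigl(2^g+\frac1n\Bigr).
\]
If $2^{-b}>c\omega$, we increase $b$ to the first value for which the assumption
holds. This only makes determination more likely, and the bound becomes $C/n$.

\begin{quote}
{\bf Theorem 3.} {\em Take $n\geq\delta+2$ independent uniform points in $\B$, with
$\delta\geq2$, and truncate their coordinates to $b=(1+1/\delta)\log_2n+g$ bits.
With probability at least $1-C2^{-g}$, the randomized incremental algorithm, with
$b$-bit arithmetic and the filter of Section~2, computes the Delaunay
triangulation of the original points without any failure. On the other hand, the
truncated coordinates determine the triangulation with probability at most
$C(2^g+1/n)$.}
\end{quote}

In three dimensions this precision is $\frac43\log_2n+O(1)$ bits. A fixed threshold
$V=\Theta(2^{-b})$ needs at least $\frac83\log_2n-O(1)$ bits to keep the expected
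number of tests below the threshold bounded. If constants are ignored, a 53-bit
mantissa corresponds to about $10^{12}$ points in the first case and $10^6$ in the
second.

Finally, consider $n$ arbitrary points of $\B$ that may be moved by a distance
$\xi\leq1$. Add to each an independent vector $x$ with density proportional to
$e^{-|x|/\sigma}$, where $\sigma=\xi/(2\ln(2^{\delta+2}n))$. Since
$\E e^{|x|/(2\sigma)}=2^\delta$, all displacements are at most $\xi$ with
probability at least $3/4$. In that case all tests have diameter at most 4, and
rounding the coordinates to $b$ bits causes an error $O(2^{-b})$. By Theorem~1,
$\E F_4\leq C\sigma^{-\delta-1}n^{1/\delta}2^{-b}\,\E T$. Making this at most $1/4$
gives the following.

\begin{quote}
{\bf Claim:} {\em Let $n$ arbitrary points of $\B$ be perturbed as above, and let
coordinates and arithmetic have}
\[
b\geq\log_2\E T+\frac1\delta\log_2n+(\delta+1)\log_2\frac{\ln n}\xi+C
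\]
{\em bits. With probability at least $1/2$, no point is perturbed by more than
$\xi$, and the algorithm computes the Delaunay triangulation of the perturbed
points without any failure. In the plane,
$\frac32\log_2n+3\log_2\frac1\xi+O(\log\log n)$ bits suffice.}
\end{quote}

\end{document}
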